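\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rr}{ReLU-rank}
\DeclareMathOperator{\br}{border-rank}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The ReLU Matrix Decomposition of Random Neighborhood Graphs:
ReLU-Rank, Border Rank, and Ill-Posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU Matrix Decomposition (RMD) fits a nonnegative matrix $X$ by $\max(0,\Theta)$, where $\Theta$ has low rank. Seraghiti, Vandaele and Gillis found a $3$-by-$3$ matrix for which the rank-2 least squares problem, Fro-RMD, has no minimizer, and suggested that such behavior is confined to degenerate inputs. We show that it is typical for a standard class of sparse matrices. Let $X$ be the binary adjacency matrix, self-loops included, of the random geometric graph or the nearest neighbor graph of degree $D$ on $n$ uniform points of $[0,1]^d$, where $d$ is fixed and $C\log n\le D\le cn$. For the Euclidean norm and $d\geq 2$, we prove that, with high probability, the smallest rank of an exact RMD is of order $D$, while the smallest rank at which the infimum of Fro-RMD is zero is $D^{(d-1)/(d+1)}$, up to a factor $O((\log n)^{2/(d+1)})$. For the maximum norm, the first rank is again of order $D$ and the second is at most $2d+1$. Between the two ranks, Fro-RMD has no minimizer. When $D/\log n\to\infty$, this covers all but a vanishing fraction of the ranks at which no exact RMD exists. On the same graphs, a rank-$r$ matrix with entries bounded by $M\geq2$ has relative squared error $\Omega(1/(r\log(rM)))$ as long as $r\log(rM)\le cD$, which yields a lower bound on the number of iterations of Saul's alternating algorithm. In the worst case, the two ranks of an $n$-by-$n$ matrix can be $n$ and $2$, and no larger gap is possible.
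\end{abstract}

\section{Introduction}

Given a nonnegative matrix $X\in\R^{m\times n}_+$ and a rank $r$, the ReLU Matrix Decomposition (RMD) looks for $W\in\R^{m\times r}$ and $H\in\R^{r\times n}$ such that $X\approx\max(0,WH)$. The model is due to Saul~\cite{saul22}. One of its motivations is that sparse matrices often record which points of a data set are close to each other~\cite{saul22b,saul26}. With $\Theta=WH$, its least squares formulation, called Fro-RMD, is
\begin{equation}\label{eq:fro}
\inf_{\rank(\Theta)\le r}F(\Theta),\qquad F(\Theta)=\|X-\max(0,\Theta)\|_F^2 .
\end{equation}
Two ranks are attached to this problem. The first is studied by Seraghiti, Vandaele and Gillis~\cite{svg26}. We name the second after its analogue for tensors.

\begin{definition}
The ReLU-rank of $X$, denoted $\rr(X)$, is the least $r$ for which some $\Theta$ of rank at most $r$ has $F(\Theta)=0$. The border rank of $X$, denoted $\br(X)$, is the least $r$ for which the infimum in~\eqref{eq:fro} is zero.
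\end{definition}

Fro-RMD is ill-posed, meaning that it has no minimizer, whenever
\begin{equation}\label{eq:gap}
\br(X)\le r<\rr(X).
\end{equation}
In~\cite[Proposition 2.1]{svg26}, ill-posedness is established with a $3$-by-$3$ matrix of border rank $2$ and ReLU-rank $3$. The authors comment that the issue appears to be limited to degenerate cases and to matter little in applications. Minimizers can also fail to exist for the latent formulation of RMD~\cite{gps26}, for low-rank approximation with missing entries~\cite{gg11}, for tensors~\cite{dsl08} and for neural networks~\cite{lmq22}. For Fro-RMD, we know of no earlier example where~\eqref{eq:gap} holds for more than one rank, and of no such result for a random model.

In this paper, we estimate both ranks for the binary adjacency matrices, with self-loops, of random geometric graphs and nearest neighbor graphs. For $n$ uniform points in $[0,1]^d$, with $d$ fixed and degree $C\log n\le D\le cn$, the following holds with high probability (Theorem~\ref{th:main}).
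\begin{itemize}
\item The ReLU-rank is of order $D$, for both the Euclidean norm and the maximum norm.
\item For the Euclidean norm and $d\ge2$, the border rank is $D^{(d-1)/(d+1)}$, up to a factor $O((\log n)^{2/(d+1)})$.
\item For the maximum norm, the border rank is at most $2d+1$.
\end{itemize}
For example, on the $D$-nearest neighbor graph of a planar sample, Fro-RMD has no minimizer at any rank between $CD^{1/3}(\log n)^{2/3}$ and $cD$. The lower bound on the border rank shows that the exponent $1/3$ is the best that~\eqref{eq:gap} can give.

These estimates also locate the limits of the available bounds on the ReLU-rank. The two lower bounds discussed in~\cite[Section 3.2]{svg26} use the rank of a positive submatrix~\cite{saul26} and the sign-rank. On a Euclidean neighborhood graph they give at most $1$ and $d+1$, because $X$ is binary and is the sign pattern of a matrix $(a_i-\|x_i-x_j\|^2)_{ij}$ of rank at most $d+2$. The upper bound of twice the maximum degree plus one comes from an argument of Alon, Frankl and R\"odl~\cite{afr85}, see also~\cite{cmst20}, and ignores the geometry. It turns out to be optimal up to a constant factor. Hence the factors of an exact RMD of these graphs have as many entries, up to a constant, as the graph has edges.

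\paragraph*{Outline of the paper}
Section~\ref{sec:binary} gives deterministic bounds on the two ranks and an example with the largest possible gap (Proposition~\ref{prop:tri}). Section~\ref{sec:graphs} treats neighborhood graphs (Theorem~\ref{th:main}) and deduces their ill-posedness (Corollary~\ref{cor:ill}). Section~\ref{sec:bounded} bounds the error from below when the entries of $\Theta$ are bounded (Theorem~\ref{th:bounded}), shows a case in which this bound is tight (Proposition~\ref{prop:tight}), and draws consequences for algorithms (Corollary~\ref{cor:algo}). Logarithms are natural, and $\one$ denotes a matrix of all ones.

\section{Ill-posedness of Fro-RMD on binary matrices}\label{sec:binary}

Let $X$ be binary and write $\Theta=\one-N$. Then $X=\max(0,\Theta)$ if and only if $N$ vanishes on the ones of $X$ and is at least $1$ on its zeros. For the border rank, $N$ only has to be small on the ones. We exploit this difference throughout.

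\subsection{Lower bounds}

\begin{definition}
A semi-ladder of length $k$ and width $s$ in a binary matrix $X$ consists of disjoint sets of rows $I_1,\dots,I_k$ and disjoint sets of columns $J_1,\dots,J_k$, all nonempty and of size at least $s$, such that
\[
X(I_a,J_a)=0\ \text{ for all }a,\qquad X(I_a,J_b)=\one\ \text{ for all }a<b .
\]
It is a co-matching if $X(I_a,J_b)=\one$ for $a>b$ as well.
\end{definition}

For $s=1$ these are standard patterns, and the names follow~\cite{fpst19}. In learning theory they define the eluder dimension and the star number~\cite{rvr13,lkfs22}. The next lemma is the usual triangular submatrix argument.

\begin{lemma}\label{lem:lower}
If $X$ has a semi-ladder of length $k$, then $\rr(X)\ge k-1$. If $X$ has a co-matching of length $k$, then $\br(X)\ge k-1$.
\end{lemma}
\begin{proof}
Choose $i_a\in I_a$ and $j_a\in J_a$, and let $N_{ab}=1-\Theta_{i_aj_b}$, so that $\rank(\Theta)\ge\rank(N)-1$. If $F(\Theta)=0$, then $N$ is lower triangular with diagonal entries at least $1$, so it is nonsingular. For a co-matching, $F(\Theta)<1/k^2$ gives $N_{aa}>1-1/k$ and $|N_{ab}|<1/k$ for $a\ne b$. Then $N$ is strictly diagonally dominant, so it is nonsingular.
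\end{proof}

\subsection{Upper bounds}

We call a set of positions a \emph{staircase} if it has the form $\{(i,j):\beta_j>\alpha_i\}$ for some real vectors $\alpha$ and $\beta$. Part (i) below is the polynomial construction of~\cite{afr85}. Part (ii) uses the same polynomials to correct a staircase that contains a few ones.

\begin{lemma}\label{lem:upper}
Let $X\in\{0,1\}^{m\times n}$.
\begin{enumerate}
\item[(i)] If every row has at most $\Delta$ ones, then $\rr(X)\le2\Delta+1$.
\item[(ii)] Suppose that $K$ staircases together cover all the zeros of $X$, and that each contains at most $\sigma$ ones from each row. Then $\br(X)\le 1+K(2\sigma+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S\subseteq\{1,\dots,n\}$, the polynomial $p_S(j)=\prod_{l\in S}(j-l)^2$ has degree $2|S|$, vanishes on $S$, and is at least $1$ at every other integer.

(i) Take $\Theta_{ij}=1-p_{S_i}(j)$, where $S_i$ is the support of row $i$. Every row of $\Theta$ is a polynomial in $j$ of degree at most $2\Delta$.

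(ii) Consider one staircase. Increasing the $\alpha_i$ slightly does not change it, so we may assume that $\alpha_i\ne\beta_j$ for all $i,j$. Let $S_i=\{j: X_{ij}=1,\ \beta_j>\alpha_i\}$ and
\[
N_{ij}(\tau)=e^{-\tau\alpha_i}\,p_{S_i}(j)\,e^{\tau\beta_j}.
\]
This matrix is nonnegative and has rank at most $2\sigma+1$. It vanishes on the ones inside the staircase. As $\tau\to\infty$, it tends to $0$ outside the staircase and to $+\infty$ on the zeros inside it. Let $\Theta(\tau)$ be $\one$ minus the sum of these $K$ matrices. Then $\Theta(\tau)$ tends to $1$ on the ones of $X$ and to $-\infty$ on its zeros, so $F(\Theta(\tau))\to0$.
\end{proof}

\subsection{The largest possible gap}

The following example adapts to RMD the triangular scaling used in~\cite[Example 2]{gg11} for missing entries.

\begin{proposition}\label{prop:tri}
Let $n\geq 2$ and let $T\in\{0,1\}^{n\times n}$ have $T_{ij}=1$ exactly when $i\le j$. Then $\br(T)=2$ and $\rr(T)=n$, so Fro-RMD is ill-posed for every $2\le r\le n-1$. For $r=1$ and for $r\geq n$, Fro-RMD has a minimizer for every $X\in\R^{n\times n}_+$.
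\end{proposition}
\begin{proof}
We start with the last claim, which is clear for $r\ge n$. Splitting $w$ and $h$ into positive and negative parts gives $\max(0,wh^\top)=w_+h_+^\top+w_-h_-^\top$. Up to permutations, these are exactly the block diagonal matrices with two nonnegative, possibly empty, blocks of rank at most one. They form a finite union of closed sets, so a nearest one to $X$ exists.

Suppose that $T=\max(0,\Theta)$. Column $j$ of $\Theta$ minus column $j+1$ vanishes in rows $1,\dots,j$, and equals $\Theta_{j+1,j}-1\neq0$ in row $j+1$. Together with the last column of $\Theta$, these differences form a triangular basis of $\R^n$. Hence $\rr(T)=n$, and $\br(T)\geq2$ by the first paragraph. The zeros of $T$ form a staircase, so Lemma~\ref{lem:upper}(ii) gives $\br(T)\le2$.
\end{proof}

\section{Neighborhood graphs: geometry, ReLU-rank and border rank}\label{sec:graphs}

Let $x_1,\dots,x_n$ be independent uniform points of $[0,1]^d$, with $n\geq2$. The norm $\|\cdot\|$ is either the Euclidean norm, with $d\ge2$, or the maximum norm, with $d\ge1$. We write $B(x,t)$ for its closed balls. Given an integer $D\leq n$, define $\rho$ by $n\vol(B(0,\rho))=D$.

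\begin{definition}\label{def:model}
A neighborhood matrix of degree $D$ is a matrix $X\in\{0,1\}^{n\times n}$ with
\[
X_{ij}=1\iff\|x_j-x_i\|\le\varrho(x_i),
\]
where the radius function $\varrho$ is one of the following.
\begin{itemize}
\item Geometric graph: $\varrho(x)=\rho$.
\item Nearest neighbor graph: $\varrho(x)$ is the least $t$ such that $B(x,t)$ contains at least $D$ sample points.
\end{itemize}
\end{definition}

In both models $X_{ii}=1$ and $\varrho$ is $1$-Lipschitz. All constants, including those implicit in $O(\cdot)$ and $\Omega(\cdot)$, are positive and depend only on $d$. We put
\[
\gamma=\frac{d+1}{2}\ \text{ for the Euclidean norm},\qquad\gamma=1\ \text{ for the maximum norm}.
\]
We use the Chernoff bounds for a binomial variable $Y$ with mean $\lambda$. For $0<\eta\le1$,
\[
\Pr(Y\le(1-\eta)\lambda)\le e^{-\eta^2\lambda/2},\qquad \Pr(Y\ge(1+\eta)\lambda)\le e^{-\eta^2\lambda/3},
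\]
and $\Pr(Y\ge t)\le2^{-t}$ for $t\ge6\lambda$. The first remains valid if the mean is at least $\lambda$, and the other two if it is at most $\lambda$.

\subsection{Semi-ladders in a random sample}

\paragraph{Geometric intuition}
Consider a ball that shrinks in steps of relative size $\delta$. Each Euclidean shell contains about $\delta^{1-\gamma}$ well separated cells of relative volume $\delta^\gamma$. The neighborhood of a suitable point on the opposite side of the center misses one cell, but contains the other cells of that shell and all the inner shells. One shell therefore gives a co-matching, and all the shells together give a semi-ladder. We can decrease $\delta$ until a cell holds a constant number of sample points, that is, until $\delta^{-\gamma}$ is of order $D$.

These scales are familiar from random polytopes and their convex layers~\cite{bl88,dalal04}. An additional difficulty is that nearest neighbor radii depend on the sample and may fluctuate by more than the thickness of a shell. We handle it by defining the cells in terms of $\varrho$, on a region where $\varrho$ can be frozen by conditioning.

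\begin{lemma}\label{lem:cells}
There are constants $c_1$ and $C_1\geq1$ with the following property. Let $B(z,2\rho)\subseteq[0,1]^d$, and let $0<\delta\le1/100$ satisfy $D\delta^\gamma\ge C_1$. With probability at least $1-C_1e^{-c_1D}$, the principal submatrix of $X$ indexed by the sample points in $B(z,\rho)$ has
\begin{enumerate}
\item[(i)] a semi-ladder of length at least $c_1\delta^{-\gamma}$ and width $c_1D\delta^\gamma$, and
\item[(ii)] a co-matching of length at least $c_1\delta^{1-\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $z$ as the origin and $\rho$ as the unit of length. A subset of $B(0,2)$ of volume $V$ then contains $DV/\vol(B(0,1))$ sample points on average. Let $e_1$ be the first coordinate vector and write $\hat x=x/\|x\|$. The rows will be chosen in
\[
R=\begin{cases}
\{x:\ 0.4\le\|x\|\le0.8,\ \|\hat x+e_1\|\le1/4\}&\text{for the Euclidean norm},\\
[-0.8,-0.4]\times[-0.4,0.4]^{d-1}&\text{for the maximum norm}.
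\end{cases}
\]
In both cases $R$ has diameter at most $0.8$.

\medskip
\noindent\textbf{Step 1: freezing the radii.}
Let $G$ be the event that $0.9\le\varrho\le1.1$ on $R$ and that the number $\nu$ of sample points in $R$ is at least half its mean. On $G$ we have $\nu=\Omega(D)$.

The event $G$ fails with probability $O(e^{-\Omega(D)})$. For the condition on $\nu$, this is a Chernoff bound. For the nearest neighbor radii, fix a $0.05$-net of $R$ of constant size. With the stated probability, every net point $y$ has fewer than $D$ sample points in $B(y,0.95)$ and at least $D$ in $B(y,1.05)$. Thus $\varrho\in[0.95,1.05]$ on the net, and the Lipschitz property gives the claim on $R$.

Suppose that $G$ holds, and move the sample points of $R$ to arbitrary positions in $R$. For $x\in R$ and $t\ge0.8$, the number of sample points in $B(x,t)$ does not change. Since $\varrho(x)>0.8$, neither does $\varrho(x)$, and $G$ still holds. Now condition on the set of indices of the points in $R$ and on the positions of all other points. These data determine whether $G$ holds and, if it does, they determine $\varrho$ on $R$. Conditionally, the $\nu$ points in $R$ are independent and uniform in $R$. We assume $G$ in Steps 2 and 3.

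\medskip
\noindent\textbf{Step 2: the cells.}
For $x\in R$, let $h(x)=\varrho(x)-\|x\|$. This function is $2$-Lipschitz. It is at least $0.5$ where $\|x\|=0.4$, and at most $0.3$ where $\|x\|=0.8$. Define the levels
\[
h_l=0.4-4\delta l\in[0.3,0.4],\qquad l=0,1,\dots,\lfloor1/(40\delta)\rfloor .
\]
For the Euclidean norm, let $U$ be a maximal set of unit vectors within distance $1/8$ of $e_1$ whose pairwise distances are at least $10\sqrt\delta$. By maximality, $|U|=\Omega(\delta^{-(d-1)/2})=\Omega(\delta^{1-\gamma})$. To each label $(l,u)$ with $u\in U$, attach a row cell and a column cell:
\begin{align*}
\mathcal I_{l,u}&=\{x\in R:\ h_l\le h(x)\le h_l+\delta,\ \|\hat x+u\|\le\sqrt\delta\},\\
\mathcal J_{l,u}&=\{y:\ h_l+2\delta\le\|y\|\le h_l+3\delta,\ \|\hat y-u\|\le\sqrt\delta\}.
\end{align*}
For the maximum norm, let $U=\{e_1\}$ and
\[
\mathcal I_{l,e_1}=\{x\in R:\ h_l\le h(x)\le h_l+\delta\},\qquad
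\mathcal J_{l,e_1}=[h_l+2\delta,h_l+3\delta]\times[-0.3,0.3]^{d-1}.
\]
There are $k_0=\Omega(\delta^{-\gamma})$ labels. The row cells are pairwise disjoint, as are the column cells, and all lie in $B(0,1)$.

Each column cell has volume $\Omega(\delta^\gamma)$, and we claim that each row cell does too. In the Euclidean case, let $v$ be a unit vector with $\|v-u\|\le\sqrt\delta$. Since $\sqrt\delta\le1/8$, the segment $\{-tv:0.4\le t\le0.8\}$ lies in $R$. On this segment the $2$-Lipschitz function $h$ takes every value in $[h_l,h_l+\delta]$, so the preimage of that interval has measure at least $\delta/2$. Integrating over $v$ in polar coordinates proves the claim. For the maximum norm, use the segments of $R$ parallel to $e_1$.

\medskip
\noindent\textbf{Step 3: adjacency between cells.}
Let $x\in\mathcal I_{l,u}$ and $y\in\mathcal J_{l',u'}$. Put $w=\|y\|-h(x)$, so that $\|x\|+\|y\|=\varrho(x)+w$.

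If $l'>l$, then $w\le-\delta$, and the triangle inequality gives $\|y-x\|<\varrho(x)$.

If $l'=l$, then $\delta\le w\le3\delta$. For the maximum norm, the first coordinate of $y-x$ equals $\|x\|+\|y\|$, so $\|y-x\|>\varrho(x)$. For the Euclidean norm,
\begin{equation}\label{eq:cos}
\|y-x\|^2-\varrho(x)^2=2\varrho(x)w+w^2-\|x\|\,\|y\|\,\|\hat x+\hat y\|^2,
\end{equation}
where $0.12\le\|x\|\,\|y\|\le0.35$. If $u=u'$, then $\|\hat x+\hat y\|\le2\sqrt\delta$, and~\eqref{eq:cos} is at least $1.8\delta-1.4\delta>0$. If $u\ne u'$, then $\|\hat x+\hat y\|\ge8\sqrt\delta$, and~\eqref{eq:cos} is at most $6.6\delta+9\delta^2-7.68\delta<0$.

Thus, when $l'\ge l$, the point $y$ lies outside $B(x,\varrho(x))$ exactly when $(l',u')=(l,u)$.

\medskip
\noindent\textbf{Step 4: most cells are well populated.}
There is a constant $c_2$ such that every cell contains on average at least $\mu=c_2D\delta^\gamma$ sample points. For the row cells, this refers to the conditional distribution of Step~1. The column cells are deterministic, and for them we use the unconditional distribution. Choose $C_1$ large enough that $\mu\ge64$.

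Call a cell poor if it contains fewer than $\mu/2$ sample points. The number of points in a fixed family of $a\ge k_0/4$ row cells is binomial with mean at least $a\mu$. Hence all of these cells are poor with probability at most $e^{-a\mu/8}$. The probability of having at least $k_0/4$ poor row cells is therefore at most
\[
2^{k_0}e^{-k_0\mu/32}\le e^{-k_0\mu/64}=e^{-\Omega(D)}.
\]
The same bound holds for the column cells.

Outside these events, more than half of the labels have neither cell poor. Order these labels by increasing $l$. By Step~3, the sample points in their cells form a semi-ladder of width $\mu/2$. Some level carries more than $|U|/2$ of these labels, and they form a co-matching.
\end{proof}

\subsection{Bounds on the two ranks}

\begin{theorem}\label{th:main}
There are constants $c,C$, depending only on $d$, with the following property. Let $X$ be a neighborhood matrix of degree $D$, in either model, with $C\log n\le D\le cn$. With probability at least $1-1/n$:
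\begin{enumerate}
\item[(a)] for either norm, $cD\le\rr(X)\le4D+1$;
\item[(b)] for the Euclidean norm and $d\geq2$,
\[
c\,D^{\frac{d-1}{d+1}}\le\br(X)\le C\,D^{\frac{d-1}{d+1}}(\log n)^{\frac2{d+1}};
\]
\item[(c)] for the maximum norm, $\br(X)\le2d+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $c$ small enough that $\rho\le1/8$. We take $C$ large, which forces $D$ and $n$ to be large.

\medskip
\noindent\textbf{Step 1: the lower bounds.}
Apply Lemma~\ref{lem:cells} at the center of the cube with $\delta=(C_1/D)^{1/\gamma}$. We obtain a semi-ladder of length $\Omega(D)$ and a co-matching of length $\Omega(D^{1-1/\gamma})$. For the Euclidean norm, $1-1/\gamma=(d-1)/(d+1)$. Lemma~\ref{lem:lower} gives the lower bounds in (a) and (b).

\medskip
\noindent\textbf{Step 2: the upper bounds in (a) and (c).}
In the nearest neighbor graph, every row has exactly $D$ ones almost surely. In the geometric graph, every row has at most $2D$ ones, except with probability $ne^{-\Omega(D)}$. Lemma~\ref{lem:upper}(i) completes (a).

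For the maximum norm, the set of zeros of $X$ is the union of the $2d$ staircases
\[
\{(i,j):u^\top x_j>u^\top x_i+\varrho(x_i)\},\qquad u\in\{\pm e_1,\dots,\pm e_d\}.
\]
Lemma~\ref{lem:upper}(ii) with $\sigma=0$ gives (c).

\medskip
\noindent\textbf{Step 3: the upper bound in (b).}
Let $\delta=(\log n/D)^{1/\gamma}\le1$. Let $V$ be a $\sqrt\delta$-net of the unit sphere, of size $K=O(\delta^{1-\gamma})$. For every unit vector $v$, some $u\in V$ has $u^\top v\ge1-\delta/2$. Hence the staircases
\[
\mathcal S_u=\{(i,j):\ u^\top x_j>u^\top x_i+(1-\delta/2)\varrho(x_i)\},\qquad u\in V,
\]
cover all the zeros of $X$. It remains to count the ones that they contain.

Except with probability $ne^{-\Omega(D)}$, we have $\varrho(x_i)\le4\rho$ for all $i$. Indeed, $4\rho\le1/2$, so one orthant of $B(x_i,4\rho)$ lies in the cube. That orthant contains on average $2^dD(n-1)/n\ge2D$ of the other sample points.

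Let $(i,j)\in\mathcal S_u$ with $X_{ij}=1$, and put $g=\lceil\varrho(x_i)/(\delta\rho)\rceil$. Then
\[
(g-3)\delta\rho\le u^\top(x_j-x_i)\le g\delta\rho,
\]
and the component of $x_j-x_i$ orthogonal to $u$ has length at most $\varrho(x_i)\sqrt\delta\le4\rho\sqrt\delta$. So $x_j$ lies in a cylinder determined by $x_i$, $u$ and $g$, whose volume is $O(\rho^d\delta^\gamma)=O(\log n/n)$.

Consider these cylinders for all $i$, all $u\in V$ and all integers $1\le g\le\lceil4/\delta\rceil$. Their number is $O(n\delta^{-\gamma})=O(n^2)$. Given $x_i$, the number of other sample points in one of them is binomial with mean $O(\log n)$. By the Chernoff and union bounds, every cylinder contains at most $\sigma=O(\log n)$ sample points, except with probability $1/(2n)$. Lemma~\ref{lem:upper}(ii) now gives
\[
\br(X)=O(\delta^{1-\gamma}\log n)=O\big(D^{1-1/\gamma}(\log n)^{1/\gamma}\big).
\]

For $C$ large, the other failure probabilities in the three steps sum to at most $1/(2n)$.
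\end{proof}

Combining Theorem~\ref{th:main} with~\eqref{eq:gap} gives our main conclusion.

\begin{corollary}[Ill-posedness at almost every rank]\label{cor:ill}
Under the assumptions of Theorem~\ref{th:main}, with probability at least $1-1/n$, Fro-RMD has no minimizer for any $r<\rr(X)$ such that
\[
r\ge C\,D^{\frac{d-1}{d+1}}(\log n)^{\frac2{d+1}}\ \text{ (Euclidean norm)},\qquad r\ge2d+1\ \text{ (maximum norm)}.
\]
Among the ranks $1\le r<\rr(X)$, the fraction at which a minimizer exists is $O((\log n/D)^{2/(d+1)})$ and $O(1/D)$, respectively.
\end{corollary}

Low-rank weights do not remove the ill-posedness. Let $P$ be a positive matrix of rank $q$, and consider the entrywise product $P\odot X$. The usual degree normalizations have this form with $q=1$. Replacing $\one$ by $P$ in the proofs of Lemmas~\ref{lem:lower} and~\ref{lem:upper}(ii), and taking the error small enough in the co-matching case, gives the bounds $k-q$ and $q+K(2\sigma+1)$.

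The self-loops, in contrast, are needed. The $\Omega(D)$ sample points in the region $R$ of Lemma~\ref{lem:cells} are mutually adjacent, so they form a co-matching in $X-I_n$, and $\br(X-I_n)=\Omega(D)$. Corollary~\ref{cor:algo}(iii) gives a weaker statement that does apply to $X-I_n$.

\section{RMD with bounded entries}\label{sec:bounded}

Bounding the factors restores the existence of a minimizer, and such a bound is part of the quadratically constrained formulation in~\cite[Section 4.1]{svg26}. In this section, we quantify the accuracy that is lost on neighborhood matrices.

\subsection{A lower bound on the error}

We need a robust version of Lemma~\ref{lem:lower}. Its second step is the determinant argument with which Russo and Van Roy bounded the eluder dimension of linear functions~\cite{rvr13}, see also~\cite{lkfs22}.

\begin{lemma}\label{lem:robust}
Let $X$ have a semi-ladder of length $k$ and width $s$. Let $r\geq1$ and $M\geq2$, and let $\Theta$ have rank at most $r$ and entries in $[-M,M]$. If $k>40\,r\log(rM)$, then $F(\Theta)>ks^2/32$.
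\end{lemma}
\begin{proof}
Suppose that $F(\Theta)\le ks^2/32$.

\medskip
\noindent\textbf{Step 1: extracting a nearly triangular matrix.}
Choose $i_a\in I_a$ and $j_a\in J_a$ uniformly and independently, and put
\[
E_b=\sum_{a\le b}\big(X_{i_aj_b}-\max(0,\Theta_{i_aj_b})\big)^2 .
\]
The expectation of $\sum_bE_b$ is at most $F(\Theta)/s^2\le k/32$. Hence, for some choice, $\ell\ge k/2$ of the indices $b$ satisfy $E_b\le1/16$. Keep only these indices, in their original order, and let $N_{ab}=1-\Theta_{i_aj_b}$. For $a<b$, the entry $\Theta_{i_aj_b}$ is positive, since otherwise $E_b\geq1$. Therefore
\[
N_{bb}\ge\frac34\qquad\text{and}\qquad\sum_{a<b}N_{ab}^2\le\frac1{16}\qquad\text{for } b=1,\dots,\ell.
\]

\noindent\textbf{Step 2: growth of a determinant.}
The rank of $N$ is at most $q=r+1$. Its singular value decomposition gives $N_{ab}=u_a^\top v_b$, where $u_a,v_b\in\R^q$, $\|v_b\|_2\le1$ and $\sum_a\|u_a\|_2^2=\|N\|_F^2\le\ell^2(M+1)^2$. Let
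\[
A_b=\frac1{16}I_q+\sum_{a\le b}u_au_a^\top,\qquad b=0,\dots,\ell .
\]
Step~1 gives $v_b^\top A_{b-1}v_b\le1/8$. By the Cauchy--Schwarz inequality, $u_b^\top A_{b-1}^{-1}u_b\ge8N_{bb}^2\ge9/2$. Thus
\[
\det A_b=(1+u_b^\top A_{b-1}^{-1}u_b)\det A_{b-1}\ge\frac{11}2\det A_{b-1}.
\]
On the other hand, $\det A_\ell\le(\operatorname{tr}(A_\ell)/q)^q$. Writing $\xi=\ell/q$ and using $\xi^2\le2^{\xi+1}$, we get
\[
(11/2)^\xi\le1+16\,\xi^2q(M+1)^2\le2^\xi\cdot33\,q(M+1)^2 .
\]
Since $11/4>e$ and $33q(M+1)^2\le149\,rM^2\le(rM)^{10}$, it follows that $\xi\le10\log(rM)$. Hence $k\le2q\xi\le40\,r\log(rM)$, a contradiction.
\end{proof}

\begin{theorem}\label{th:bounded}
There are constants $c,C$, depending only on $d$, with the following property. Let $X$ be a neighborhood matrix of degree $D$, in either model and for either norm, with $C\log n\le D\le cn$. With probability at least $1-1/n$, for all $r\ge1$ and $M\ge2$ such that $r\log(rM)\le cD$, every $\Theta$ of rank at most $r$ with entries in $[-M,M]$ satisfies
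\[
F(\Theta)\ge\frac{c\,nD}{r\log(rM)} .
\]
\end{theorem}
\begin{proof}
Assume again that $\rho\le1/8$. Place $\lfloor1/(4\rho)\rfloor^d=\Omega(n/D)$ cubes of side $4\rho$, with disjoint interiors, in $[0,1]^d$. Apply Lemma~\ref{lem:cells} at the center of each cube, for every $\delta\in\{2^{-7},2^{-8},\dots\}$ with $D\delta^\gamma\ge C_1$. These are at most $n^2$ applications, so for $C$ large they all succeed with probability at least $1-1/n$.

Put $\Lambda=r\log(rM)\ge\log2$. Let $\delta$ be the largest element of $\{2^{-7},2^{-8},\dots\}$ with $c_1\delta^{-\gamma}>40\Lambda$. Then $\delta^\gamma=\Omega(1/\Lambda)$. If $c$ is small enough, $\Lambda\le cD$ therefore implies $D\delta^\gamma\ge C_1$. By Lemma~\ref{lem:robust}, the squared error on the principal submatrix belonging to each cube is at least
\[
\frac1{32}\,c_1\delta^{-\gamma}(c_1D\delta^\gamma)^2=\Omega(D^2/\Lambda).
\]
These submatrices are disjoint. Summing over the cubes proves the theorem.
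\end{proof}

Since $\|X\|_F^2\le2nD$ with high probability, the relative squared error is $\Omega(1/(r\log(rM)))$. The next result shows that, for the geometric graph in the maximum norm, the dependence on $r$ and $M$ is optimal when $15d+1\le r\le n$ and $M\ge n^4$.

\begin{proposition}\label{prop:tight}
Let $X$ come from the geometric graph for the maximum norm, with $D$ as in Theorem~\ref{th:bounded}. For $r\ge15d+1$ and $M\ge n^4$, there is a matrix $\Theta$, depending on the sample, of rank at most $r$ and with entries in $[-M,M]$, such that $\mathbb E\,F(\Theta)=O(nD/(r\log M))$.
\end{proposition}
\begin{proof}
Let $L=\lfloor(r-1-9d)/(6d)\rfloor=\Omega(r)$ and $\tau=L\log M/(6\rho)$. Fix one coordinate, and let $y_i$ be that coordinate of $x_i$. We construct a nonnegative matrix $N$ of rank at most $9+6L$, with entries at most $3\sqrt M$, such that
\begin{equation}\label{eq:soft}
N_{ij}\ge1\ \text{ if }|y_i-y_j|>\rho,\qquad N_{ij}\le2e^{-\tau(\rho-|y_i-y_j|)}\ \text{ otherwise}.
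\end{equation}

Consider three partitions of the line into half-open intervals of length $3\rho$, shifted from each other by $\rho$. Each $y_i$ lies in the middle third of an interval of one partition. This splits the rows into three groups, and it suffices to achieve rank $3+2L$ on each group.

Fix a group and its partition. Let $b_j\in\mathbb Z$ be the index of the interval containing $y_j$, and let $w_j\in[0,3\rho)$ be the position of $y_j$ in it. Cut the range of $w_j$ into $L$ equal pieces, and let $\bar w_j$ be the left endpoint of the piece containing $w_j$. The matrix
\[
N^+_{ij}=\min\{1,e^{\tau(\bar w_j-w_i-\rho)}\}\;e^{\tau(w_j-\bar w_j)}
\]
has rank at most $L$. It satisfies $N^+_{ij}\le\min\{\sqrt M,e^{\tau(w_j-w_i-\rho)}\}$, and $N^+_{ij}\geq1$ when $w_j-w_i>\rho$. Define $N^-$ in the same way from $-w$, and put
\[
N_{ij}=(b_i-b_j)^2+N^+_{ij}+N^-_{ij}.
\]
For a row of this group, $|y_i-y_j|\le\rho$ implies $b_i=b_j$, and~\eqref{eq:soft} follows. The bound on the entries holds because $(b_i-b_j)^2\le\rho^{-2}\le n^2\le\sqrt M$.

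Let $\Theta$ be $\one$ minus the sum of these matrices over the $d$ coordinates. Its rank is at most $r$, and its entries are at most $3d\sqrt M\le M$ in absolute value, since $n$ is large. By~\eqref{eq:soft}, the zeros of $X$ are fitted exactly. For $i\ne j$, the vector $x_j-x_i$ has density at most $1$. Integrating~\eqref{eq:soft} over $[-\rho,\rho]^d$ bounds the expected squared error at $(i,j)$ by $O(\rho^{d-1}/\tau)$. A diagonal entry contributes $O(e^{-2\tau\rho})=O(1/(\tau\rho))$. The total is $O(nD/(\tau\rho))=O(nD/(r\log M))$.
\end{proof}

\subsection{Consequences for algorithms}

Saul's Naive-RMD algorithm~\cite{saul22} maps $\Theta^t$ to a rank-$r$ truncated singular value decomposition $\Theta^{t+1}$ of a matrix $Z^{t+1}$. This matrix equals $X$ on the support of $X$, and $\min(0,\Theta^t)$ elsewhere. A local polynomial rate is stated in~\cite[Theorem 4.1]{svg26} when an exact RMD of rank $r$ exists. The following bounds apply, in particular, at ranks where the infimum is zero but no exact RMD exists.

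\begin{corollary}\label{cor:algo}
Assume the conclusion of Theorem~\ref{th:bounded}. Let $r\ge1$ and $\varepsilon>0$ be such that
\[
M_\varepsilon=\frac1r\exp\Big(\frac{c\,\min\{D,1/\varepsilon\}}{r}\Big)>2 .
\]
\begin{enumerate}
\item[(i)] Every $\Theta$ of rank at most $r$ with $F(\Theta)\le\varepsilon nD$ has an entry of absolute value at least $M_\varepsilon$. If $\Theta=WH$, with inner dimension $r$ and factor entries in $[-\bar M,\bar M]$, then $r\bar M^2\ge M_\varepsilon$.
\item[(ii)] If Naive-RMD reaches $F(\Theta^t)\le\varepsilon nD$ at an iteration $t\geq1$, then $\|\Theta^0\|_F^2+tn^2\ge M_\varepsilon^2$.
\item[(iii)] Let $r\ge\br(X)$ and $\|X'-X\|_F^2\le\varepsilon nD/4$. Every minimizer of rank-$r$ Fro-RMD for $X'$, if there is one, has an entry of absolute value at least $M_\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $M=\max\{2,\max_{ij}|\Theta_{ij}|\}$. By Theorem~\ref{th:bounded}, either $r\log(rM)>cD$ or $r\log(rM)\ge c/\varepsilon$. In both cases $M\ge M_\varepsilon$.

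(ii) We have $\|\Theta^{t+1}\|_F^2\le\|Z^{t+1}\|_F^2\le\|\Theta^t\|_F^2+n^2$. Sum over the iterations and apply (i).

(iii) The infimum for $X'$ is at most $\|X'-X\|_F^2$. By the triangle inequality, a minimizer $\Theta$ satisfies $\|X-\max(0,\Theta)\|_F\le2\|X'-X\|_F$, and (i) applies.
\end{proof}

For example, take the maximum norm and $r=2d+1$, so that the infimum is zero. Started from $\Theta^0=0$, Naive-RMD needs $e^{\Omega(1/\varepsilon)}/n^2$ iterations to reach squared error $\varepsilon nD$, for every $\varepsilon$ between $1/D$ and a small constant. Part (iii) with $\varepsilon=4/D$ covers the graph without self-loops: at this rank, either it has no minimizer, or every minimizer has an entry of size $e^{\Omega(D)}$.

\section{Conclusion}

On binary neighborhood matrices of uniform samples in fixed dimension, with self-loops and with $\log n\ll D\le cn$, Fro-RMD is ill-posed at almost every rank below the ReLU-rank. We found the order of the ReLU-rank and the exponent of the Euclidean border rank, and we bounded the accuracy that bounded entries allow. Two questions remain open. The first is whether the factor $(\log n)^{2/(d+1)}$ in Theorem~\ref{th:main}(b) is needed when $D$ is a power of $n$. The second is whether minimizers typically exist below the border rank, where the infimum is positive and~\eqref{eq:gap} gives no information.

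\begin{thebibliography}{99}

\bibitem{saul22} L.~K. Saul, ``A nonlinear matrix decomposition for mining the zeros of sparse data,'' \emph{SIAM Journal on Mathematics of Data Science}, vol.~4, no.~2, pp.~431--463, 2022.

\bibitem{saul22b} L.~K. Saul, ``A geometrical connection between sparse and low-rank matrices and its application to manifold learning,'' \emph{Transactions on Machine Learning Research}, 2022.

\bibitem{saul26} L.~K. Saul, N.~Huang, D.~Bollweg, J.~Soules, and D.~C. Halikias, ``Subzero matrix completion for sparse data analysis: large-scale learning of latent low-rank structure,'' arXiv:2608.21607, 2026.

\bibitem{svg26} G.~Seraghiti, A.~Vandaele, and N.~Gillis, ``The ReLU matrix decomposition: NP-hardness, ill-posedness, and ReLU-rank,'' arXiv preprint, October 2026.

\bibitem{gps26} N.~Gillis, M.~Porcelli, and G.~Seraghiti, ``An extrapolated and provably convergent algorithm for nonlinear matrix decomposition with the ReLU function,'' \emph{SIAM Journal on Mathematics of Data Science}, vol.~8, no.~3, pp.~738--765, 2026.

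\bibitem{gg11} N.~Gillis and F.~Glineur, ``Low-rank matrix approximation with weights or missing data is NP-hard,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~32, no.~4, 2011; arXiv:1012.0197.

\bibitem{dsl08} V.~de~Silva and L.-H. Lim, ``Tensor rank and the ill-posedness of the best low-rank approximation problem,'' \emph{SIAM Journal on Matrix Analysis and Applications}, vol.~30, no.~3, 2008.

\bibitem{lmq22} L.-H. Lim, M.~Micha{\l}ek, and Y.~Qi, ``Best $k$-layer neural network approximations,'' \emph{Constructive Approximation}, vol.~55, 2022.

\bibitem{afr85} N.~Alon, P.~Frankl, and V.~R\"odl, ``Geometrical realization of set systems and probabilistic communication complexity,'' in \emph{26th Annual Symposium on Foundations of Computer Science}, pp.~277--280, 1985.

\bibitem{cmst20} S.~Chanpuriya, C.~Musco, K.~Sotiropoulos, and C.~E. Tsourakakis, ``Node embeddings and exact low-rank representations of complex networks,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

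\bibitem{fpst19} G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk, ``Progressive algorithms for domination and independence,'' in \emph{Symposium on Theoretical Aspects of Computer Science}, 2019.

\bibitem{rvr13} D.~Russo and B.~Van~Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{lkfs22} G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro, ``Understanding the eluder dimension,'' in \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{bl88} I.~B\'ar\'any and D.~G. Larman, ``Convex bodies, economic cap coverings, random polytopes,'' \emph{Mathematika}, vol.~35, 1988.

\bibitem{dalal04} K.~Dalal, ``Counting the onion,'' \emph{Random Structures \& Algorithms}, vol.~24, no.~2, 2004.

\end{thebibliography}
\end{document}
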